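# FINITE-SAMPLE DOMINATION OF THE EMPIRICAL AND EMPIRIC PROCESSES AT EVERY FIXED LEVEL

Claude

*Autonomous unpublished manuscript*

**Introduction.** Let $X_1,\dots,X_n$ be independent with continuous distribution functions $F_1,\dots,F_n$. Let $\bar F_n$ be the average of the $F_i$, let $\hat S_n$ be the empirical distribution function, and put

$$K_n=n^{1/2}\sup_x|\hat S_n(x)-\bar F_n(x)|,\qquad K_n^*=n^{1/2}\max_k\Big|\bar F_n(X_{(k)})-\frac k{n+1}\Big|.$$

The first is the supremum norm of the empirical process. The second is that of both the smoothed empirical process and the empiric process. When the $F_i$ are equal, their distribution functions are denoted by $H_n$ and $H_n^*$. Both tend to Kolmogorov's distribution function $H$.

Rechtschaffen [11] proved, assuming among other things convergence of the covariances, that these processes have a Gaussian limit $Z$. From Anderson's inequality [1] he obtained $P[\sup|Z|\le\alpha]\ge H(\alpha)$ at every level $\alpha$. We determine the finite-sample form of this domination. For $\alpha$ in any fixed compact subinterval of $(0,\infty)$, and uniformly over all continuous $F_1,\dots,F_n$, we prove the following.

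1. $P[K_n\le\alpha]\ge H_n(\alpha)-Cn^{-2}$.
2. If $n$ is large and $2n^{1/2}\alpha$ is an integer, then $P[K_n\le\alpha]\ge H_n(\alpha)$, with no error term.
3. The order $n^{-2}$ is attained in every interval of levels below $0.735$. In particular, the arithmetic condition in 2 cannot be dropped.

The same holds for $K_n^*$, with $2(n+1)n^{-1/2}\alpha$ in place of $2n^{1/2}\alpha$. The constants depend on the interval and are not computed. Nothing is claimed for levels tending to $0$ or $\infty$ with $n$.

The limit theory for non-identical distributions is developed in [13] and in Chapter 25 of [14]. Gaussian approximation does not reach the above accuracy, since $H_n-H$ is itself of order $n^{-1/2}$ [9]. The closest earlier finite-sample results are those of Hoeffding [7], who compared probabilities for $\hat S_n(x)$ at a single point $x$, and of Bretagnolle [2], who compared convex functions of the supremum. Bretagnolle's comparison loses a factor $e$ in the resulting tail bound, and this factor remains in the recent version [10].

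## 1. Theoretical preliminaries.

Let $\ell>0$, and let $a_1\le\dots\le a_n$ and $b_1\le\dots\le b_n$ be real numbers, called *marks*. They cut $[0,\ell]$ into intervals, called *cells*. Let $B\subset[0,\ell]^n$ be defined by $a_k\le x_{(k)}\le b_k$ for all $k$, and assume that $B$ has positive volume. For absolutely continuous signed measures on $[0,\ell]$ put

$$V(\nu_1,\dots,\nu_n)=(\nu_1\times\dots\times\nu_n)(B).$$

This form is symmetric and multilinear. An exponent will denote repetition of an argument.

If $\nu\ge0$ has distribution function $F$, then $V(\nu^n)=n!\operatorname{vol}\mathcal P(\nu)$, where

$$\mathcal P(\nu)=\{u:0\le u_1\le\dots\le u_n\le F(\ell),\ F(a_k)\le u_k\le F(b_k)\text{ for all }k\}.$$

Let $\mathcal P_S$ be this polytope for the uniform probability on a cell $S$. Then $\mathcal P(\nu)=\sum_S\nu(S)\mathcal P_S$. One inclusion holds because the defining inequalities are linear. For the other, take $u\in\mathcal P(\nu)$ and a cell $S=(s,s')$ with $\nu(S)>0$. Truncating the numbers $(u_k-F(s))/\nu(S)$ to $[0,1]$ gives a point $u^S\in\mathcal P_S$, and $u=\sum\nu(S)u^S$.

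Thus $V/n!$ is a mixed volume, by a device due to Stanley [16]. The Alexandrov–Fenchel inequality ([12], Theorem 7.3.1) states that, for nonnegative arguments,

$$V(\nu,\nu',\nu_3,\dots,\nu_n)^2\ge V(\nu,\nu,\nu_3,\dots,\nu_n)\,V(\nu',\nu',\nu_3,\dots,\nu_n).\tag{1}$$

The next lemma is the inductive argument of Gurvits [6], applied to blocks and stopped one step before its end.

LEMMA 1.1. *Let $\mu_1,\dots,\mu_n$ be probabilities charging every cell, and let $A\subset\{1,\dots,n\}$ have $k$ elements, $0<k<n$. There is an $x\in R^n$ with $\sum x_i=0$ such that, if*

$$\rho=\frac1k\sum_{i\in A}e^{x_i}\mu_i,\qquad \rho'=\frac1{n-k}\sum_{i\notin A}e^{x_i}\mu_i,\qquad c_j=V(\rho^j,\rho'^{\,n-j}),$$

*then $c_j\le c_k\le V(\mu_1,\dots,\mu_n)$ for $0\le j\le n$.*

PROOF. Suppose that $\rho_1$ occupies $k_1$ places of $V$ and $\rho_2$ occupies $k_2$ places. By (1), the positive sequence $V(\rho_1^j,\rho_2^{k_1+k_2-j},\dots)$ is log-concave.

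Multiplying $\rho_1$ by $e^{k_2s}$ and $\rho_2$ by $e^{-k_1s}$ multiplies its $j$th term by $e^{s(k_1+k_2)(j-k_1)}$. Choose $s$ so that the term $j=k_1$ is maximal. Now put $(k_1\rho_1+k_2\rho_2)/(k_1+k_2)$ in all $k_1+k_2$ places. This produces a binomial average of the sequence, so it does not increase $V$.

Starting with $x=0$, merge in this way all indices in $A$, and then all indices outside $A$. Finally rescale the two remaining blocks without merging them. Every rescaling preserves $\sum x_i$. ∎

## 2. Notation.

Fix $0<\alpha_0<\alpha_1<\infty$ and let $\alpha\in[\alpha_0,\alpha_1]$. The positive constants $c,C$, and those implicit in $O$ and $\asymp$, depend only on $\alpha_0,\alpha_1$. Throughout the lemmas and proofs, $n$ is large in terms of these two numbers.

Take $\theta=\frac12$ for $K_n$ and $\theta=0$ for $K_n^*$. Let

$$\ell=n+1-2\theta,\quad h=\ell n^{-1/2}\alpha-\theta,\quad a_k=k-\theta-h,\quad b_k=k-\theta+h.\tag{N1}$$

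We speak of the *lattice case* when $2h$ is an integer. The laws $\mu_i$ of $\ell\bar F_n(X_i)$ have as their average the uniform law $\bar\mu$ on $[0,\ell]$. The probability that the statistic is at most $\alpha$ is $V(\mu_1,\dots,\mu_n)$. It is to be compared with

$$f=V(\bar\mu^n)\ge c.\tag{N2}$$

Consider the random walk with steps $E-1$, where $E$ is standard exponential, and let $\gamma_j$ be the density of a sum of $j$ steps. Let $p_j(x,y)$ be its transition density when it is killed outside $[-h,h]$. Then $p_j(x,y)=p_j(-y,-x)$. Put

$$\psi_j(y)=p_j(\theta,y),\qquad d(y)=1+h-|y|.\tag{N3}$$

If $u_1\le\dots\le u_n$ is an ordered sample from $\bar\mu$, then $u_k-k+\theta$ is the unkilled walk started at $\theta$ and conditioned to reach $-\theta$ at time $n+1$. Hence, conditionally on $B$, the densities of $u_k$ at $a_k$ and at $b_k$ are $q_k^-$ and $q_k^+$, where

$$q_k^\pm=\psi_k(\pm h)\,\psi_{n+1-k}(\mp h)/\psi_{n+1}(-\theta).\tag{N4}$$

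We set $q_k^\pm=0$ for $k\notin\{1,\dots,n\}$.

Let $j_0=\lfloor2h\rfloor$, so that $0\le b_k-a_{k+j_0}<1$. Define

$$\delta_k=q_k^+-q_{k+j_0}^-,\qquad \Lambda(G)=\sum_k\delta_kG(z_k),\tag{N5}$$

where $z_k=b_k$ if $\delta_k\ge0$ and $z_k=a_{k+j_0}$ otherwise.

With $\varphi_t$ the $N(0,t)$ density, let

$$\Gamma_t(z)=\sum_{j=-\infty}^\infty(-1)^j\varphi_t(z-2jh),\qquad r(t)=-\partial_z\Gamma_t(h).\tag{N6}$$

On $[-h,h]$, $\Gamma_t$ is the density of killed Brownian motion started at $0$. The functions $\gamma,\varphi,\Gamma,r$ are taken to be zero at times $\le0$. Since $h\asymp n^{1/2}$, the classical estimates give, for $0<t\le n+1$,

$$cn^{-1}e^{-Cn/t}\le r(t)\le Cn^{-1}e^{-cn/t},\qquad |r'(t)|\le Cn^{-2}e^{-cn/t}.\tag{2}$$

They also give $\Gamma_t(y)\asymp(h-|y|)/n$ for $|y|\le h$ and $n/4\le t\le n+1$.

With $c_1>0$ a sufficiently small constant, let

$$\omega_k=e^{-c_1n/k}+n^{-1},\qquad \kappa=n^{-1/5}.\tag{N7}$$

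Finally, for $x\in R^n$, with Euclidean norm $|x|$, let

$$\Phi(x)=V\Big(\big(n^{-1}\textstyle\sum_ie^{x_i}\mu_i\big)^n\Big),\qquad m_i=V(\mu_i-\bar\mu,\bar\mu^{n-1}).\tag{N8}$$

## 3. Main theorems.

Lemma 1.1 will show that the loss $f-V(\mu_1,\dots,\mu_n)$ is at most $C|m|^2$. In the Gaussian limit $m$ vanishes by symmetry, but for finite $n$ it does not. We shall show that the part of $m$ coming from $\Lambda$ is outweighed by the gain in the omitted last step of Lemma 1.1. This requires an estimate of the asymmetry (Corollary 1.1) and a strict concavity estimate (Lemma 1.3).

We begin with the random walk. The overshoot correction in its analysis is of the kind used by Siegmund [15].

LEMMA 1.2. *Let $x,y\in[-h,h]$ and $1\le k\le n+1$.*

(a) $p_k(x,y)\le Cd(x)d(y)k^{-3/2}$.

(b) $\psi_k(y)\asymp d(y)/n$ *if $k\ge n/4$.*

(c) $\psi_k(\pm h)=c_\pm r(k)+O(n^{-3/2}\omega_k)$*, where $c_\pm\asymp1$ do not depend on $k$.*

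(d) *In the lattice case, $q_k^-\ge\exp(-Cn^{1/2}\log n)$ whenever $k\le n$ and $a_k>0$. The same bound holds for $q_k^+$ whenever $b_k<\ell$.*

PROOF. Consider the walk, or its negative, on leaving an interval. Given the exit time and side, the overshoot is either standard exponential or at most 1.

Suppose that the interval has length $R\ge D\ge1$ and that the start is at distance $D-1$ from one end. Wald's identities show that the other end is reached first with probability at most $D/R$, and that the mean exit time is at most $CDR$. Taking $R=j^{1/2}$, we see that the walk stays in a half-line for $j$ steps with probability at most $CDj^{-1/2}$. Apply this to the first and last thirds of a path, and use $\gamma_j\le Cj^{-1/2}$ for the middle third. This proves (a), the case $k\le2$ being trivial.

Let $W$ be the walk with steps $1-E$ started at $y$. Let $\tau$ be its exit time from $[-h,h]$, and put $\chi=|W_\tau|-h$. Wald's identities give

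$$E\tau\le Cn^{1/2}d(y),\qquad E|W_\tau-y|\le Cd(y).\tag{3}$$

We claim that, if $|y|\ge h/2$ or $k\ge n/4$, then

$$\psi_k(y)=\Gamma_k(y)+r(k)E\chi+O(n^{-3/2}\omega_kd(y)).\tag{4}$$

Decomposing a path at its last visit outside the interval gives

$$\psi_k(y)=\gamma_k(y-\theta)-E\gamma_{k-\tau}(W_\tau-\theta).$$

Write $\gamma_j(z-\theta)=\Gamma_j(z)+\Theta_j(z)+e_j(z)$, where $\Theta=\varphi-\Gamma$. These functions are bounded at integer times, so steps or overshoots larger than $h/2$ make an exponentially small contribution. We treat the three terms separately.

For $t\le k$ and $|z|\le3h/2$, the function $\Theta$ is smooth, solves the heat equation, and satisfies

$$|\partial_t^i\partial_z^j\Theta_t(z)|\le Cn^{-1/2-i-j/2}\omega_k\qquad(i,j\le3).$$

By Taylor's formula, one step changes the conditional mean of $\Theta_{k-j}(W_j)$ by $O(n^{-2}\omega_k)$. By (3), $\Theta_k(y)-E\Theta_{k-\tau}(W_\tau)$ is within the error in (4).

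The function $\Gamma$ obeys the same derivative bounds for $h/2\le|z|\le3h/2$, and it vanishes at $\pm h$. Hence

$$\Gamma_{k-\tau}(W_\tau)=-r(k)\chi+O(n^{-3/2}\omega_k\chi^2+n^{-2}\omega_k\tau\chi).$$

Since $E\tau\chi\le E\tau$, this gives the main terms of (4) with an admissible error.

For real $t\in[n^{0.9},n+1]$ and $|z|\le3h/2$, Stirling's formula applied to the gamma density gives $\gamma_t(z-\theta)=\varphi_t(z)e^{\beta(t,z)}$, with

$$\beta=O(n^{3/2}t^{-2}),\qquad \partial_z\beta=O(nt^{-2}),\qquad \partial_t\beta=O(n^{3/2}t^{-3}).$$

At integer times below $2n^{0.9}$, both densities are smaller than any power of $n$ on $|z|\ge h/2$. Consequently, for integers $j,j'\le k$ and $|z|,|z'|\in[h/2,3h/2]$, we have $|e_j(z)|\le C\omega_k/n$ and

$$|e_j(z)-e_{j'}(z')|\le C\omega_k\{n^{-3/2}(1+|z-z'|)+n^{-2}|j-j'|\}.$$

With (3), this disposes of the $e$ terms when $|y|\ge h/2$. When $|y|<h/2$ and $k\ge n/4$, both $e$ terms are $O(1/n)$, which suffices. Thus (4) holds.

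We have $E\chi\le1$. If $h-|y|\le\frac14$, consideration of the first step gives $E\chi\ge c$. Therefore (4) implies (b) and (c).

For (d), let $u_1<u_2<\cdots$ be the points of a unit Poisson process, and put $u_0=0$. For every $0\le i\le n$, the event

$$u_i\le i,\qquad a_j\le u_j\le b_j\quad(1\le j\le i)$$

has probability at least $c$. For $i\le h^2/8$ this follows from Kolmogorov's inequality and $P[u_i\le i]\ge\frac12$. For larger $i$ it follows from Donsker's theorem. One further step gives $\psi_k(h)\ge ce^{-2h}$.

Next, $\psi_k(-h)$ is the probability that $[0,a_k]$ contains exactly $k-1$ points and that they satisfy their constraints. In the lattice case $a_k>0$ implies $a_k\ge\frac12$. Use the above event with $i=\lfloor a_k-\frac12\rfloor$. Then require that $(u_i,a_k]$, whose length is at most $h+2$, contain exactly $k-1-i\le h+1$ points, all in $(a_k-\frac12,a_k]$. These points satisfy their constraints, and the conditional probability is at least $\exp(-Cn^{1/2}\log n)$. Now (N4) and $q_k^+=q_{n+1-k}^-$ give (d). ∎

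COROLLARY 1.1. *We have $q_k^\pm\le Cn^{-3/2}$ and $\sum|\delta_k|\le C/n$. Moreover, for a constant $\eta>0$,*

$$\sum_{k:\,\delta_k\ne0}\frac{\delta_k^2}{\max(q_k^+,q_{k+j_0}^-)^{1+\kappa}}\le Cn^{-1-\eta}.\tag{5}$$

PROOF. Put $k^*=\max(1,\min(k,n+1-k))$ and

$$q(t)=c_+c_-\,r(t)\,r(n+1-t)/\psi_{n+1}(-\theta).$$

Lemma 1.2 gives $q_k^\pm=q(k)+O(n^{-2}\omega_{k^*})$, with the same function $q$ for both signs. A shift of $k$ by $O(n^{1/2})$ changes $\omega_{k^*}$ by a bounded factor. By (2) it follows that $|\delta_k|\le Cn^{-2}\omega_{k^*}$. This proves the first two assertions.

By (2), there is a constant $\epsilon>0$ such that $q_k^+\ge cn^{-7/4}$ when $k^*\ge n/(\epsilon\log n)$. These indices contribute $O(n^{-5/4})$ to (5). Each other term is at most $|\delta_k|^{1-\kappa}\le Cn^{-2}(n^{-c_1\epsilon}+n^{-1})$. ∎

The next lemma retains the deficit in Knothe's proof [8] of the Brunn–Minkowski inequality. Deficits of transport maps have been used for general convex bodies in [5]. The dependence on $n$ needed here comes from the Markov structure of our polytope.

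LEMMA 1.3. *Let $F$ be absolutely continuous, with $F(z)=z$ off $(0,\ell)$, $|F'-1|\le\kappa$ and $\int(F'-1)^2\le\kappa^2$. Let $G$ vanish off $(0,\ell)$. Define*

$$\mathcal P_t=\{0\le u_1\le\dots\le u_n\le\ell:\ (F+tG)(a_k)\le u_k\le(F+tG)(b_k)\text{ for all }k\},$$

*and let $Q=-\frac{d^2}{dt^2}\log\operatorname{vol}\mathcal P_t$ at $t=0$. Then*

$$\sum_k\big\{(q_k^-)^{1+\kappa}G(a_k)^2+(q_k^+)^{1+\kappa}G(b_k)^2\big\}\le Cn^{1/2}(\log n)\,Q.\tag{6}$$

PROOF. By the reflection $z\mapsto\ell-z$, it suffices to bound the sum over $k\le2n/3$. Put $\bar a_k=F(a_k)$ and $\bar b_k=F(b_k)$. Let $u$ be uniform on $\mathcal P_0$, let $u_0=0$, and let $E_j$ denote expectation given $u_1,\dots,u_j$.

Let $Z_k(t,s)$ be the volume of the admissible $(u_{k+1},\dots,u_n)$ in $\mathcal P_t$ when $u_k=s$. Thus $Z_n(t,s)=1\{s\le\ell\}$ and

$$Z_{k-1}(t,s)=\int_{\max(s,\ \bar a_k+tG(a_k))}^{\bar b_k+tG(b_k)}Z_k(t,s')\,ds'.$$

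For small $t$ the order of the marks is unchanged. These functions are then piecewise polynomial, and $\operatorname{vol}\mathcal P_t=Z_0(t,0)$ is a polynomial. We write $Z_k(s)$ for $Z_k(0,s)$.

*Conditional densities.* Let $P$ and $P_F$ be the laws of Poisson processes on $[0,\ell]$ with intensities $1$ and $F'$. The $s$th moment of $dP_F/dP$ is

$$\exp\int\{(F')^s-1-s(F'-1)\},$$

which is bounded for $|s|\le1/\kappa$. Hölder's inequality therefore gives, for every event $\mathcal E$,

$$cP(\mathcal E)^{1+\kappa}\le P_F(\mathcal E)\le CP(\mathcal E)^{1-\kappa}.\tag{7}$$

Each value $p_j(x,y)$ is the $P$-probability that a specified interval contains exactly $j-1$ points and that they satisfy their constraints. After the substitution $u=F(z)$, the corresponding quantity for $\mathcal P_0$ is the $P_F$-probability of the same event. Since $n^\kappa$ is bounded, (7) shows that Lemma 1.2(a),(b) remain true for $\mathcal P_0$. In particular, for $k\le2n/3+1$,

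$$e^{s-\ell}Z_k(s)\asymp n^{-1}\{1+\min(s-\bar a_k,\bar b_k-s)\},\qquad \max(0,\bar a_k)\le s\le\bar b_k.\tag{8}$$

Given the past, $u_k$ has density $g_k(s)=Z_k(s)/Z_{k-1}(u_{k-1})$ on $[l_k,\bar b_k]$, where $l_k=\max(u_{k-1},\bar a_k)$. On this interval (8) gives

$$g_k(s')\le C(1+s'-s)e^{-(s'-s)}g_k(s)\quad(s\le s'),\qquad g_k(s)\ge c\quad(s\le l_k+3).\tag{9}$$

Put $T_k^+=g_k(\bar b_k)$, $T_k^-=g_k(\bar a_k)1\{u_{k-1}<\bar a_k\}$ and $T_k=T_k^++T_k^-$. For $j<k$, the quantities $E_jT_k^\pm$ are the conditional densities of $u_k$ at the two ends of $[\bar a_k,\bar b_k]$. Lemma 1.2(a), (8) and (7) yield

$$E_jT_k\le C(k-j)^{-3/2},\qquad ET_k^\pm\ge c(q_k^\pm)^{1+\kappa}.\tag{10}$$

In the first bound, the distance factor of the starting point in Lemma 1.2(a) cancels against the same factor in (8).

*The Knothe map.* Define $u(t)\in\mathcal P_t$ by $u_0(t)=0$ and by requiring that each ratio

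$$Z_{k-1}(t,u_k(t))/Z_{k-1}(t,u_{k-1}(t))$$

be independent of $t$. This triangular map carries the uniform law on $\mathcal P_0$ to that on $\mathcal P_t$. For almost every $u$ it is smooth near $(0,u)$. Put

$$J_k(t)=\frac{\partial u_k(t)}{\partial u_k},\qquad v_k=\frac{\partial u_k(t)}{\partial t}\Big|_{t=0},\qquad w_k=\frac{\partial v_k}{\partial u_k}.$$

The increasing triangular map $u\mapsto\frac12(u(t)+u(-t))$ sends $\mathcal P_0$ into itself, and $\prod_kJ_k(t)=\operatorname{vol}\mathcal P_t/\operatorname{vol}\mathcal P_0$. Therefore

$$\frac{\operatorname{vol}\mathcal P_0}{(\operatorname{vol}\mathcal P_t\operatorname{vol}\mathcal P_{-t})^{1/2}}\ge E\prod_k\cosh\Big(\frac12\log\frac{J_k(t)}{J_k(-t)}\Big).$$

Subtract 1, divide by $t^2/2$ and apply Fatou's lemma. The result is

$$E\sum_kw_k^2\le Q.\tag{11}$$

Let $D_k$ be the derivative of $\log Z_k(t,u_k(t))$ at $t=0$. The Jacobian identity for the first $k$ coordinates, and the definition of $u_k(t)$, give respectively

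$$D_k=D_{k-1}-w_k,\qquad v_k=\frac{\partial_tZ_{k-1}(0,u_k)-D_{k-1}Z_{k-1}(u_k)}{Z_k(u_k)}.\tag{12}$$

For a fixed past and $k\le2n/3+1$, $v_k$ is thus Lipschitz in $u_k\in[l_k,\bar b_k]$. Its value at $\bar b_k$ is $G(b_k)$. Denote its value at $l_k$ by $v_k^-$. Then $v_k^-=v_{k-1}$ if $u_{k-1}>\bar a_k$, and $v_k^-=G(a_k)$ if $u_{k-1}<\bar a_k$. Also $v_1^-=0$.

By the Cauchy–Schwarz inequality and (9),

$$T_k^+(G(b_k)-v_k^-)^2\le g_k(\bar b_k)\int_{l_k}^{\bar b_k}\frac{ds}{g_k(s)}\cdot E_{k-1}w_k^2\le CE_{k-1}w_k^2.$$

It follows that

$$G(a_k)^2ET_k^-+G(b_k)^2ET_k^+\le2E[T_k(v_k^-)^2]+CEw_k^2.\tag{13}$$

*The increments of $v^-$.* Let

$$\xi_j=v_{j+1}^--v_j^-=(v_j-v_j^-)+1\{u_j<\bar a_{j+1}\}(G(a_{j+1})-v_j).$$

This is a function of $u_1,\dots,u_j$. We show that

$$E\xi_j^2\le CE(w_j^2+w_{j+1}^2).\tag{14}$$

Fix $u_1,\dots,u_{j-1}$. By (9), $\int_s^{\bar b_j}g_j\le Cg_j(s)$. Integration by parts gives

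$$E_{j-1}(v_j-v_j^-)^2\le CE_{j-1}|(v_j-v_j^-)w_j|.$$

By the Cauchy–Schwarz inequality, the first term of $\xi_j$ obeys (14).

The second term occurs only if $l_j<\bar a_{j+1}$. For $u_j<\bar a_{j+1}$, the function $Z_j(t,u_j(t))$ does not depend on $u_j$ when $t$ is small. By (12), $w_j$ then has a constant value $w^0$, and $v_{j+1}$ is a function $v^*(u_{j+1})$ of $u_{j+1}$ alone, with $v^*(\bar a_{j+1})=G(a_{j+1})$.

For $s\in I=[\bar a_{j+1},\bar a_{j+1}+1]$, apply (12) with $u_j=u_{j+1}=s$. This gives

$$v_j(s)=v^*(s)+(w_j(s)-w^0)\,Z_j(s)/Z_{j+1}(s).$$

The last ratio is bounded, by (8). Hence, for $u_j<\bar a_{j+1}$ and almost every $s\in I$,

$$|v_j(u_j)-G(a_{j+1})|\le\int_{l_j}^{\bar a_{j+1}+1}|w_j|+\int_I|(v^*)'|+C|w_j(s)|+C|w^0|.$$

Square this, average over $s\in I$, and integrate over the event $u_j<\bar a_{j+1}$, whose conditional probability we call $\pi$. By the second part of (9), the terms containing $w_j$ contribute at most $CE_{j-1}w_j^2$. Further,

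$$\pi(w^0)^2\le E_{j-1}w_j^2,\qquad \pi\int_I((v^*)')^2\le CE_{j-1}w_{j+1}^2.$$

This proves (14).

Finally,

$$(v_k^-)^2=\Big(\sum_{j<k}\xi_j\Big)^2\le(1+\log n)\sum_{j<k}(k-j)\xi_j^2.$$

Conditioning the $j$th term on $u_1,\dots,u_j$ and using (10), we obtain

$$\sum_{k\le2n/3}E[T_k(v_k^-)^2]\le C\log n\sum_{j<k\le2n/3}(k-j)^{-1/2}E\xi_j^2\le Cn^{1/2}(\log n)\,Q,$$

by (14) and (11). Together with (13) and (10), this proves (6). ∎

LEMMA 1.4. *There is a constant $c_0>0$ such that*

$$\Phi(x)\ge f+m\cdot x+c|x|^2\qquad\text{whenever }\textstyle\sum x_i=0\text{ and }|x|\le c_0.$$

PROOF. Draw $n$ independent pairs $(I_k,U_k)$, with $I_k$ uniform on $\{1,\dots,n\}$ and $U_k$ of conditional law $\mu_{I_k}$. Put $Y=\sum_kx_{I_k}$, and write $B$ also for the event $U\in B$. Then

$$\Phi(x)=E[e^Y;B],\quad P(B)=f,\quad E[Y;B]=m\cdot x,\quad EY^2=|x|^2,\quad EY^4\le4|x|^4.$$

Since $e^y\ge1+y+y^2/2-|y|^3/6$, it suffices to prove $E[Y^2;B]\ge c$ when $|x|=1$.

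Let $\epsilon=f/6$. If $\max|x_i|\le\epsilon$, the Berry–Esseen theorem gives $P[|Y|\le\epsilon]\le3\epsilon$. Hence $E[Y^2;B]\ge\epsilon^2f/2$.

Otherwise assume $|x_1|>\epsilon$, and let $N$ count the labels $I_k$ equal to 1. Then

$$E[Y(N-1);B]=E[Y1_B\mid I_1=1]-E[Y1_B].$$

Replace the first pair by an independent pair with label 1. This adds $x_1-x_{I_1}$ to $Y$, and $E|x_{I_1}|\le n^{-1/2}$. It changes $1_B$ only if $\max_k|U_{(k)}-k+\theta|$ is within 1 of $h$. That event has probability $o(1)$, because $H$ is continuous. Thus $E[Y(N-1);B]=x_1f+o(1)$, uniformly. Since $\operatorname{Var}N\le1$, the Cauchy–Schwarz inequality completes the proof. ∎

THEOREM 1.1. *Let $0<\alpha_0<\alpha_1<\infty$. There are constants $C$ and $n_0$, depending only on $\alpha_0,\alpha_1$, with the following properties. For all independent $X_1,\dots,X_n$ with continuous distribution functions and all $\alpha\in[\alpha_0,\alpha_1]$,*

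$$P[K_n\le\alpha]\ge H_n(\alpha)-Cn^{-2},\qquad P[K_n^*\le\alpha]\ge H_n^*(\alpha)-Cn^{-2}.$$

*For $n\ge n_0$, the term $Cn^{-2}$ may be omitted from the first inequality if $2n^{1/2}\alpha$ is an integer, and from the second if $2(n+1)n^{-1/2}\alpha$ is an integer.*

PROOF. The arithmetic conditions say precisely that we are in the lattice case. Replacing $\mu_i$ by $(1-\epsilon)\mu_i+\epsilon\bar\mu$ and letting $\epsilon\to0$, we may assume that every $\mu_i$ charges every cell. We may also assume $V(\mu_1,\dots,\mu_n)\le f$.

*The vector $m$.* Let $G_i$ be the distribution function of $\mu_i-\bar\mu$, and put $\lambda_i=\Lambda(G_i)$. Differentiating the volume of the polytope with respect to the positions of its facets gives

$$m_i=\frac{f\ell}n\sum_k\{q_k^+G_i(b_k)-q_k^-G_i(a_k)\}=\frac{f\ell}n(\lambda_i+\epsilon_i),$$

where

$$\epsilon_i=\sum_k\min(q_k^+,q_{k+j_0}^-)\{G_i(b_k)-G_i(a_{k+j_0})\}.$$

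The intervals $(a_{k+j_0},b_k]$ are disjoint, and they are empty in the lattice case. Corollary 1.1 gives $|\epsilon_i|\le Cn^{-3/2}$ and $|\lambda_i|\le C/n$. Hence $|m|\le Cn^{-1/2}$, and

$$|m|\le2|\lambda|+C/n\quad\text{in general},\qquad |m|\le2|\lambda|\quad\text{in the lattice case}.\tag{15}$$

*Reduction to two distributions.* Choose a nonempty set $A$, with $k$ elements, which maximizes $S=k^{-1/2}|\sum_{i\in A}\lambda_i|$. Since $\sum\lambda_i=0$, we can take $k\le n/2$. Among the $\lambda_i$ of either sign, the $j$th largest in modulus is at most $Sj^{-1/2}$. Therefore

$$|\lambda|^2\le2(1+\log n)S^2.\tag{16}$$

Take $x,\rho,\rho',c_j$ from Lemma 1.1. Let $E_s$ refer to a binomial variable $J$ with parameters $n,s$, and put

$$R(s)=V\big((s\rho+(1-s)\rho')^n\big)=E_sc_J,\qquad p=k/n.$$

Then $\Phi(x)=R(p)\le c_k\le V(\mu_1,\dots,\mu_n)\le f=\Phi(0)$.

The function $\Phi$ is convex and $|m|=o(1)$. If $|x|>c_0$, Lemma 1.4 applied at $c_0x/|x|$ would give a contradiction. Applied at $x$, it now yields $|x|\le C|m|$ and $f-\Phi(x)\le C|m|^2$. Thus

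$$f-V(\mu_1,\dots,\mu_n)\le C|m|^2,\qquad E_p(c_k-c_J)\le C|m|^2.\tag{17}$$

*An upper bound for the curvature.* Put

$$\sigma^2=np(1-p)\ge\tfrac12,\qquad \zeta=\frac{J-k}\sigma,\qquad L=n^{1/4}\log n,\qquad p'=p-\frac\sigma{nL}.$$

The likelihood ratio of the binomial law with parameter $p'$ to that with parameter $p$ is at most $e^{-b\zeta}$, where

$$b=\sigma\log\frac{p(1-p')}{p'(1-p)}\asymp\frac1L.$$

For $\zeta\ge-L$ we have $(1+\zeta^2)e^{-b\zeta}\le CL^2$. The Chernoff bound for the lower tail gives $P_{p'}[\zeta<-L]\le e^{-cL^2}$. With $\Omega=\max_j(c_k-c_j)\le1$, it follows from (17) that

$$\Xi:=E_{p'}[(c_k-c_J)(1+\zeta^2)]\le CL^2|m|^2+Cn^2e^{-cL^2}\Omega=o(1).\tag{18}$$

In particular $R(p')\ge c$. Differentiating the binomial weights in $c_k-R(s)=E_s(c_k-c_J)$ gives

$$(\sigma/n)|R'(p')|+(\sigma/n)^2|R''(p')|\le C\,\Xi.\tag{19}$$

Let $\bar\rho,\bar\rho'$ be $\rho,\rho'$ normalized to mass 1, and let $M(s)$ be the mass of $s\rho+(1-s)\rho'$. Then

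$$\nu_s:=\frac{s\rho+(1-s)\rho'}{M(s)}=\bar\rho'+t(s)(\bar\rho-\bar\rho'),\qquad t(s)=\frac{sM(1)}{M(s)}.$$

On $[0,\ell]$, let $F$ be $\ell$ times the distribution function of $\nu_{p'}$. Let $G$ be $\sigma$ times the distribution function of $\bar\rho-\bar\rho'$.

We have $\nu_{p'}=n^{-1}\sum(1+y_i)\mu_i$ with $|y|\le C(|x|+1/L)\le Cn^{-1/4}$. Thus $F'-1$ is a convex combination of the $y_i$, with weights $d\mu_i/d(n\bar\mu)$. It follows that $|F'-1|\le|y|$ and $\int(F'-1)^2\le2|y|^2$. So Lemma 1.3 applies to $F$ and $G$.

Put $\beta=M'/M$. Then $|\beta|\le C|x|/\sigma$, $t'\asymp1$ and $t''=-2\beta t'$. Differentiating $\log R(s)=n\log M(s)+\log V(\nu_s^n)$ twice, we find that at $s=p'$

$$(t'\ell/\sigma)^2Q=-(\log R)''-2\beta(\log R)'+n\beta^2.$$

By (18) and (19),

$$Q\le CL^2|m|^2+Cn^2e^{-cL^2}\Omega.\tag{20}$$

*A lower bound for the curvature.* The weights of the $\mu_i$ in $\bar\rho$ and $\bar\rho'$ are $(1+O(|x|))/k$ and $(1+O(|x|))/(n-k)$. Hence

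$$\Lambda(G)=\sigma^{-1}\sum_{i\in A}\lambda_i+O(|x||\lambda|).$$

Since $\sigma\le k^{1/2}$, (16) gives $|\lambda|^2\le C(\log n)\Lambda(G)^2$. The Cauchy–Schwarz inequality, (5) and (6) then give

$$|\lambda|^2\le Cn^{-1/2-\eta}(\log n)^2Q.\tag{21}$$

Combining (20) and (21), and using $\Omega\le1$, we get $|\lambda|^2\le o(1)|m|^2+n^{-2}$. By (15), $|m|\le C/n$. The first assertion of the theorem now follows from (17).

*The lattice case.* It remains to remove the last term of (20). Let $\epsilon$ be the maximum of $|G|/\sigma$ over the marks. We claim that

$$\Omega\le Cn^4\epsilon^2.\tag{22}$$

This is trivial if $\epsilon>n^{-2}$, so assume $\epsilon\le n^{-2}$.

The set $B$ is described by upper and lower bounds on the number of points to the left of each mark. If all points but one are fixed, the remaining point is restricted to an interval whose ends are marks, $0$ or $\ell$. If all but two are fixed, their minimum and their maximum are each restricted to such an interval. The admissible pairs then form, up to a null set, a union of at most 25 disjoint products of such intervals.

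The sequence $\bar c_j=V(\bar\rho^j,\bar\rho'^{\,n-j})$ therefore has first differences $O(\epsilon)$ and second differences $O(\epsilon^2)$. Also

$$\bar c_k=\frac{c_k}{M(1)^kM(0)^{n-k}}\ge c_k\Big(n^{-1}\sum e^{x_i}\Big)^{-n}\ge c_ke^{-|x|^2}\ge c.$$

Thus all $\bar c_j$ are bounded below, and the second differences of $\log\bar c_j$ are $O(\epsilon^2)$. These equal the second differences of $\log c_j$. Since $c_j$ is maximal at the interior index $k$, (22) follows.

By Lemma 1.2(d) and (6), $\epsilon^2\le\exp(Cn^{1/2}\log n)\,Q$. Since $L^2=n^{1/2}(\log n)^2$, the last term of (20) is at most $Q/2$. Hence $Q\le CL^2|m|^2$, and (21) and (15) give

$$|m|^2\le Cn^{-\eta}(\log n)^4|m|^2.$$

For large $n$ this forces $m=0$. By (17), $V(\mu_1,\dots,\mu_n)\ge f$. ∎

COROLLARY 1.2. *The assertions of Theorem 1.1 about $K_n$ hold for arbitrary, possibly discontinuous, $F_1,\dots,F_n$, with $H_n$ still referring to the continuous identically distributed case.*

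PROOF. Independently for each $i$, draw $U_i$ uniformly from $[\bar F_n(X_i-),\bar F_n(X_i)]$. The average law of the $U_i$ is uniform, so each $U_i$ has a continuous law. Since $X_i=\bar F_n^{-1}(U_i)$ almost surely, the value of $K_n$ for the $X_i$ is at most its value for the $U_i$. ∎

Whenever the empirical process converges weakly to a continuous process $Z$, letting $n\to\infty$ gives $P[\sup|Z|\le\alpha]\ge H(\alpha)$ for all $\alpha$. This is Theorem 1.5 of [11]. We finish by showing that the error term in Theorem 1.1 has the right order.

THEOREM 1.2. *Let $0<\alpha_0<\alpha_1\le0.735$. There is a $c>0$ such that, for every sufficiently large $n$, some $\alpha\in[\alpha_0,\alpha_1]$ and some continuous $F_1,\dots,F_n$, only two of them distinct, satisfy*

$$P[K_n\le\alpha]\le H_n(\alpha)-cn^{-2}.$$

*The same is true of $K_n^*$ and $H_n^*$.*

PROOF. Let $\Delta\ge0$ be the supremum of the loss over these levels and samples. Write $f(h)$ for (N2) as a function of $h$. It is log-concave, by the Brunn–Minkowski theorem.

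Consider an interval $[h_0,h_0+\frac12]$ of admissible values of $h$, with $2h_0$ an integer. For $h$ in its interior, the marks together with $0$ and $\ell$ are distinct and keep a fixed order. Use the form $V$ belonging to $h_0+\frac14$.

For $0\le p\le1$, consider the piecewise linear map of $[0,\ell]$ which fixes the ends and sends each mark of $h_0+\frac14$ in $(0,\ell)$ to the corresponding mark of $h_0+p/2$. Divided by $\ell$, it is the distribution function of a probability $\nu_p$, and $\nu_p=p\nu_1+(1-p)\nu_0$. Thus

$$g(p):=f(h_0+p/2)=V(\nu_p^n)=E_pV(\nu_1^J,\nu_0^{n-J}).$$

For $0<j<n$, a sample with $j$ laws $\nu_1$ and $n-j$ laws $\nu_0$ has average law $\nu_{j/n}$. For this sample, $B$ is exactly the event that the statistic does not exceed the level belonging to $h_0+j/(2n)$. Hence $V(\nu_1^j,\nu_0^{n-j})\ge g(j/n)-\Delta$. This is also true for $j=0,n$, and so

$$g(p)\ge E_pg(J/n)-\Delta.\tag{23}$$

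We next choose $h_0$. Kolmogorov's function can be written

$$H(\alpha)=\frac{(2\pi)^{1/2}}\alpha\sum_{j=1,3,5,\dots}e^{-j^2\pi^2/(8\alpha^2)}.$$

The second derivative of the $j$th term has the sign of $4y^2-10y+2$, where $y=j^2\pi^2/(8\alpha^2)$. For $\alpha\le0.735$ we have $y>2.283$, and this sign is positive. Thus $H'(\alpha_1)>H'(\alpha_0)$.

By log-concavity, the one-sided derivatives of $H_n$ and $H_n^*$ converge to $H'$ uniformly on $[\alpha_0,\alpha_1]$. It follows that $f'=O(n^{-1/2})$, that $f''\le(f')^2/f\le C/n$ within each of our intervals, and that $f'$ increases by at least $cn^{-1/2}$ across their union. There are $O(n^{1/2})$ intervals, and $f'$ has no upward jumps. For one of them, therefore,

$$g'(1)-g'(0)\ge c/n,\qquad g''\le C/n.\tag{24}$$

Let $\mathcal H(p)=-p\log p-(1-p)\log(1-p)$. For $1/n\le p\le\frac12$ we have $-\mathcal H''\ge1/p$ on $(0,p)$, and $E_p|J-np|\ge c(np)^{1/2}$. Hence

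$$\mathcal H(p)-E_p\mathcal H(J/n)\ge\frac{E_p(p-J/n)_+^2}{2p}\ge\frac cn.$$

By symmetry the final bound holds for $1/n\le p\le1-1/n$. In view of (23), for a suitable $C$ the function

$$\phi(p)=g(p)-(1-p)g(0)-pg(1)+Cn\Delta\mathcal H(p)$$

satisfies $\phi(p)\ge E_p\phi(J/n)$ at the interior points of the grid $\{j/n\}$. It vanishes at $0$ and $1$. Since $P_p[J=0]>0$, it cannot have a negative minimum on the grid.

Apply $\phi\ge0$ at interior grid points $p$ and $1-p$, and use $g''\le C/n$. This gives

$$g'(1)-g'(0)\le Cn\Delta\,\mathcal H(p)/p+Cp/n.$$

Take $p$ within $1/n$ of a sufficiently small positive constant. Comparison with (24) gives $\Delta\ge cn^{-2}$. ∎

Theorem 1.1 does not cover the very small lattice levels. At $\alpha=n^{-1/2}$, the probability $P[K_n\le\alpha]$ is the permanent of a doubly stochastic matrix and $H_n(\alpha)=n!/n^n$. The exact inequality there is van der Waerden's conjecture, proved by Egorychev [3] and Falikman [4]. Whether it holds for every $n$ and every lattice level $\alpha\ge n^{-1/2}$ is not decided here.
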